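\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{thm*}{Theorem}

\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\tp}[2]{\langle #1\rangle_{#2}}
\newcommand{\ninf}[1]{\lVert #1\rVert_\infty}
\newcommand{\Bmax}{B_{\max}}
\newcommand{\ly}{\underline{y}}

\title{Optimal Dependence on Per-Arm Net Corruption \\ in Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for corrupted stochastic bandits are usually stated in terms of a level $C$ that charges every round for its most corrupted arm.
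We give an algorithm for which, with high probability, corruption costs only $O(\min\{C,\sum_j B_{(j)}/j\})$, where $B_{(j)}$ is the $j$th largest net corruption of an arm.
The algorithm knows none of these quantities.
We prove a matching lower bound for every profile of per-arm budgets, and show that no algorithm with sublinear adversarial regret has the same guarantee.
\end{abstract}

\section{Introduction}

This paper is about the amount of regret that an adversary can cause by tampering with the feedback in a stochastic multi-armed bandit.
The problem was posed by \citet{LMP18}, with click fraud and fake reviews in mind.
\citet{GKT19} showed that the damage is additive: their BARBAR algorithm pays $O(KC)$ on top of a polylogarithmic term, where $K$ is the number of arms and $C$ is the corruption level.
Later work reduced $O(KC)$ to $O(C)$, which is the best possible as a function of $C$.

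The level $C$ is a coarse summary of an attack, for two reasons.
First, it adds up corruptions of different arms.
If each of $K$ advertisers can buy $\beta$ fake clicks, and they do so at different times, then $C=K\beta$ and the factor $K$ is back.
Second, it ignores signs.
An error that is corrected on the next round is counted twice, so $C$ can be linear in the horizon even when the running total of every arm is correct to within one unit.
How much regret is unavoidable if we keep a separate, signed account for each arm?
We determine the answer up to a universal constant.
For the advertisers it is $\Theta(\beta\log K)$.

\subsection{The model}

There are $K$ arms with unknown means $\mu_i$.
The best arm $i^\star$ has mean $\mu^\star$, the gap of arm $i$ is $\Delta_i=\mu^\star-\mu_i$, and we write $H=\sum_{i\ne i^\star}1/\Delta_i$.
On each of $T$ rounds, before the player moves, an adaptive adversary adds a corruption $c_i^t$ to the reward of each arm $i$.
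The player sees only the corrupted reward of the arm she pulls, and her regret is the sum of the gaps of the pulled arms.
This is the model of \citet{GKT19}, whose main theorem bounds the regret, with probability $1-\delta$, by
\begin{equation}\label{eq:gkt}
 O\Big(KC+H\log T\,\log\Big(\frac K\delta\log T\Big)\Big),
 \qquad\text{where}\quad C=\sum_{t=1}^T\max_i|c_i^t| .
\end{equation}

The \emph{net corruption} $B_i$ of arm $i$ is the largest value of $|\sum_{t\in I}c_i^t|$ over intervals $I$ of rounds.
Clearly $B_i\le\sum_t|c_i^t|\le C$.
We write $B_{(1)}\ge\dots\ge B_{(K)}$ for these numbers in sorted order, and $\Bmax=B_{(1)}$.

\subsection{Our results}

We keep the model and the second term of \eqref{eq:gkt}, and replace the first term.

\begin{thm*}[Theorem~\ref{thm:main}, informal]
There is an algorithm (BARBER, Algorithm~\ref{alg:barber}) that is told nothing about the corruption and, with probability $1-\delta$, has regret
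\[
 O\Bigg(\min\Bigg\{C,\ \sum_{j=1}^K\frac{B_{(j)}}{j}\Bigg\}
 +H\log T\,\log\Big(\frac K\delta\log T\Big)\Bigg).
\]
In particular, the corruption costs at most $O(\Bmax\log K)$.
\end{thm*}

The first term is never worse than the best previous term $O(C)$.
It is smaller by a factor of order $K/\log K$ in the example of the advertisers.
When corruptions cancel, it can be $O(\log K)$ while $C=\Omega(T)$.
Two lower bounds accompany the theorem.
\begin{itemize}
\item The first term is optimal for every profile. Given any integer budgets for $C$ and for $B_{(1)},\dots,B_{(K)}$, even an algorithm that knows the budgets must pay a constant fraction of the corresponding minimum (Theorem~\ref{thm:lower}).
\item The bound cannot be obtained by a better analysis of Tsallis-INF or of any other best-of-both-worlds algorithm. At large horizons, every algorithm with sublinear adversarial regret pays $\Omega(K\Bmax)$ on an instance where ours pays $O(\Bmax\log K)$ (Theorem~\ref{thm:noregret}).
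\end{itemize}
Neither lower bound uses cancellation, so both also apply to budgets on $\sum_t|c_i^t|$.

\subsection{Related work}

The factor $K$ in \eqref{eq:gkt} has been removed several times.
Let $\Delta_{\min}$ be the smallest positive gap.
\citet{LLL21} prove the high-probability bound $O(C+(K/\Delta_{\min})\log T\log(\frac K\delta\log T))$, and \citet{LLWZZ21} prove high-probability bounds with an additive $O(C)$ for linear bandits.
\citet{XL21} obtain expected regret $O(C+H\log T\log(KT))$ by analyzing a variant of BARBAR on a high-probability event, and \citet{HC25} give another variant with an additive $O(C)$.
So the $O(C)$ half of our bound is not new.
What is new is the harmonic sum, its optimality, and an algorithm that attains both halves at once.
The analyses of \citet{GKT19} and \citet{LLL21} charge each epoch for its most corrupted arm.
When $\sum_t|c_i^t|\le\beta$ for every arm, these charges can still add up to order $\beta\min\{K,\log T\}$.

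A second line of work, begun by \citet{BS12}, asks for one algorithm that is good for both stochastic and adversarial rewards.
The Tsallis-INF algorithm of \citet{ZS21} has expected regret $O(\Ex[C]+H\log T)$ in the present model.
(Its bounds of order $\sqrt C$ concern regret measured on the corrupted rewards; see \citealp{LLL21}.)
In expectation, its stochastic term is better than ours by a logarithmic factor.
Our improvement is in the corruption term only.

Separate budgets for the arms appear in the work of \citet{FPX20} on strategic manipulation.
There an arm spends its budget only when it is pulled, which makes the model different from ours.

Our algorithm takes its outline from BARBAR: estimates are renewed in each epoch, and arms are sampled at rates inversely proportional to their squared estimated gaps.
Epochs of fixed length were used by \citet{LLWZZ21}, \citet{LLL21} and \citet{HC25}.
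Estimating a bias by the disagreement between two confidence intervals is the idea behind Lepski's method; see \citet{GL11}.
Handling an ordered norm through sums of largest coordinates is standard; see, e.g., \citet{CS19}.
The proof of Theorem~\ref{thm:lower} adapts the classical halving adversary from prediction with expert advice \citep[see][]{CL06}.

\section{Setup: Stochastic MAB with Net Corruptions}

There are $K\ge2$ arms, whose reward distributions are supported in $[0,1]$.
Following \citet{GKT19}, we assume that the best arm is unique and, without loss of generality, that the adversary is deterministic.
Round $t=1,2,\dots$ has three steps.
\begin{enumerate}[label=(\roman*)]
\item A reward vector $R^t\in[0,1]^K$ with mean $\mu$ is drawn independently of the past.
\item Knowing $R^t$ and all earlier rewards and pulls, the adversary picks $\wt R^t=R^t+c^t\in[0,1]^K$.
\item The player draws an arm $i_t$ using fresh randomness and sees $\wt R^t_{i_t}$.
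\end{enumerate}
For a horizon $T$, the regret, the corruption level and the net corruptions are
\[
 \regret(T)=\sum_{t=1}^T\Delta_{i_t},\qquad
 C=\sum_{t=1}^T\ninf{c^t},\qquad
 B_i=\max_{1\le t_1\le t_2\le T}\Big|\sum_{t=t_1}^{t_2}c_i^t\Big| .
\]
Let $v_{(j)}$ denote the $j$th largest entry of $v\in\mathbb R^K$, and let $a_+=\max\{a,0\}$.
For $v\ge0$ and $j\in[K]$ define
\[
 \tp vj=\frac{v_{(1)}+\dots+v_{(j)}}{j},\qquad
 \Psi(v)=\sum_{j=1}^K\frac{v_{(j)}}j .
\]
With $B=(B_1,\dots,B_K)$, our measure of corruption is
\[
 \Gamma=\min\{C,\Psi(B)\},\qquad\text{so that}\qquad \Bmax\le\Gamma\le(1+\ln K)\Bmax .
\]

\paragraph{Remarks.}
Since the adversary is adaptive, $C$, $B$ and $\Gamma$ are random, and the upper bound is in terms of their realized values.
Using only intervals that start at round $1$ would change $B_i$ by a factor of at most two.
Throughout, $O(\cdot)$ hides universal constants only, and we have not tried to make them small.

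\section{The BARBER Algorithm}

The algorithm runs in epochs of doubling length.
After each epoch it sets a bar $r_\star^m$.
In the next epoch, an arm whose estimate lies a distance $g$ below the bar is pulled at most about $g^{-2}$ times, up to a logarithmic factor, and the arms that clear the bar are all sampled at the same, largest rate.

The main new ingredient is the position of the bar.
BARBAR places it at the highest lower confidence bound, which lets the adversary promote one arm after another and collect the budget of each.
We lower the bar by a margin that depends on rank.
The intuition is that, in an epoch of length $N$, corruption can raise the $j$th highest lower confidence bound above $\mu^\star$ by at most $B_{(j)}/N\le\tp Bj/N$.
Subtracting this amount gives a valid lower bound on $\mu^\star$ for each $j$, and we use the best of these bounds.

As $B$ is unknown, the algorithm substitutes the corruption $b^m$ that it has detected, by comparing the confidence intervals of each arm across epochs.
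The same comparisons give a lower estimate $D_m$ of $C$.
Lowering the bar costs regret of order $\Psi(b^m)$, so the algorithm does it only when $\Psi(b^m)\le D_m$.
We call such an epoch $m$ \emph{hedged}.

\begin{algorithm}[ht]
\caption{BARBER: Bad Arms get Recourse, Bar Eased by Rank}
\label{alg:barber}
\begin{algorithmic}[1]
\STATE \textbf{Parameter:} confidence $\delta\in(0,1)$.
\STATE Let $g_i^0=b_i^0=0$ for all $i\in[K]$.
\FOR{epochs $m=1,2,\dots$}
 \STATE Let $N_m=2^m$ and $\lambda_m=11\ln(10Km^2/\delta)$.
 \STATE Let $w_i^m=\max\{\varepsilon_m,\,g_i^{m-1}/256\}$ and $n_i^m=\lambda_m(w_i^m)^{-2}$, with $\varepsilon_m>0$ such that $\sum_in_i^m=N_m$.
 \STATE In each of the next $N_m$ rounds, independently pull arm $i$ with probability $n_i^m/N_m$.
 \STATE Let $r_i^m=\min\{1,S_i/n_i^m\}$, where $S_i$ is the sum of the rewards seen from arm $i$ in these rounds.
 \STATE Let $d_i^{l,m}=N_l\,\big(|r_i^l-r_i^m|-w_i^l-w_i^m\big)_+$ for $1\le l\le m$.
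 \STATE Let $b_i^m=\max\{b_i^{m-1},\,\max_{l\le m}d_i^{l,m}\}$ and $D_m=\sum_{l\le m}\ninf{d^{l,m}}$.
 \STATE For $j\in[K]$, let $h_m(j)=512\tp{b^m}j$ if $\Psi(b^m)\le D_m$, and $h_m(j)=0$ otherwise.
 \STATE Let $r_\star^m=\max_{j\in[K]}\big\{(r^m-w^m)_{(j)}-h_m(j)/N_m\big\}$ and $g_i^m=(r_\star^m-r_i^m)_+$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The bar never exceeds the largest estimate, so some arm has $g_i^{m-1}=0$.
Hence $\sum_in_i^m$ decreases continuously and strictly from $\infty$ to $0$ as a function of $\varepsilon_m$, and $\varepsilon_m$ is well defined.

\begin{thm}\label{thm:main}
With probability at least $1-\delta$, simultaneously for all $T\ge2$, Algorithm~\ref{alg:barber} satisfies
\[
 \regret(T)=O\Bigg(\min\Bigg\{C,\ \sum_{j=1}^K\frac{B_{(j)}}j\Bigg\}
 +\sum_{i\ne i^\star}\frac{\log T}{\Delta_i}\log\Big(\frac K\delta\log T\Big)\Bigg).
\]
\end{thm}

Taking $\delta=1/T$ gives expected regret $O(\Ex[\Gamma]+H\log T\log(KT))$.

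The difficulty in the proof is that each of the $\log_2T$ epochs can carry net corruption of order $B_i$ on every arm $i$, so we cannot pay for corruption epoch by epoch.
We split the estimation errors into a part that the margins cover and a part whose sum over the epochs is small (Lemma~\ref{lem:split}).
We then bound the regret of one epoch in terms of these parts (Lemma~\ref{lem:epoch}), and sum the cost of the margins (Lemma~\ref{lem:hedge}) and of the sampling noise (Lemma~\ref{lem:noise}).
First we collect some facts about $\tp\cdot j$ and $\Psi$.
Let $P$ be the set of powers of two in $[K]$, including $1$.

\begin{lem}\label{lem:norms}
Let $v\in\mathbb R^K$ be nonnegative.
\begin{enumerate}[label=(\roman*)]
\item $\tp vj$ is the maximum of $\sum_ip_iv_i$ over probability vectors $p$ with $\ninf p\le1/j$. It is monotone, homogeneous and subadditive in $v$, and nonincreasing in $j$.
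\item $\tp vj\le2\tp v{j'}$ whenever $j'\le2j$.
\item $\sum_{j=1}^K\tp vj/j\le2\Psi(v)$ and $\sum_{j\in P}\tp vj\le2\Psi(v)$.
\item $\Psi(v)=\int_0^\infty\sum_{a=1}^{k(\xi)}\frac1a\,d\xi$, where $k(\xi)=\#\{i:v_i\ge\xi\}$.
\end{enumerate}
\end{lem}

\begin{proof}
The maximum in (i) is attained by the uniform distribution on the $j$ largest entries, and the other claims in (i) follow.
Part (ii) holds because $\tp vj$ is nonincreasing and $j\tp vj$ is nondecreasing in $j$.
In (iii), the coefficients of $v_{(i)}$ on the left are $\sum_{j=i}^Kj^{-2}$ and $\sum_{j\in P,\,j\ge i}j^{-1}$, and both are at most $2/i$.
For (iv), note that $k(\xi)\ge a$ exactly when $\xi\le v_{(a)}$.
\end{proof}

Let $E_m$ be the set of rounds of epoch $m$, and let $\regret_m=\sum_i\Delta_in_i^m$.
Probability enters the analysis only through the event
\[
 \ev=\Bigg\{\forall\,m,i:\quad
 |r_i^m-\mu_i|\le w_i^m+\frac1{N_m}\Big|\sum_{t\in E_m}c_i^t\Big|
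 \quad\text{and}\quad
 \sum_{t\in E_m}\Delta_{i_t}\le2\regret_m+\lambda_m\Bigg\}.
\]

\begin{lem}\label{lem:event}
We have $\Pr[\ev]\ge1-\delta$.
\end{lem}

\begin{proof}
Fix $m$ and $i$, and condition on everything before epoch $m$.
Write $w,n,N$ for $w_i^m,n_i^m,N_m$.
Let $A$ and $\wt A$ be the averages of $R_i^t$ and $\wt R_i^t$ over $E_m$.
Since $\wt A-A=N^{-1}\sum_{t\in E_m}c_i^t$, the first inequality in $\ev$ holds if
\[
 |r_i^m-\wt A|\le w/2\qquad\text{and}\qquad|A-\mu_i|\le w/2 .
\]
Both bounds are trivial if $w\ge2$, so assume $w<2$.
By Hoeffding's inequality, the second fails with probability at most $2\exp(-Nw^2/2)\le2\exp(-\lambda_m/2)$.

For the first, let $X_t=(\mathbf 1\{i_t=i\}-n/N)\wt R_i^t$.
Given the history up to and including the choice of $\wt R^t$, this variable has mean zero and variance at most $n/N$.
Also $|X_t|\le1$ and $\sum_{t\in E_m}X_t=S_i-n\wt A$.
Clipping $S_i/n$ at $1$ only moves it closer to $\wt A$.
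So by Freedman's inequality (Appendix~\ref{app:conc}), the first bound fails with probability at most
\[
 2\exp\Big(-\frac{n^2w^2/4}{2n+nw/3}\Big)\le2\exp(-\lambda_m/11).
\]

Under the same conditioning, the variables $\Delta_{i_t}$, $t\in E_m$, are independent and lie in $[0,1]$.
As $\exp(x)\le1+2x$ on $[0,1]$, we get $\Ex\exp(\sum_{t\in E_m}\Delta_{i_t})\le\exp(2\regret_m)$.
By Markov's inequality, the second inequality in $\ev$ fails with probability at most $\exp(-\lambda_m)$.
In total, epoch $m$ fails with probability at most $5K\exp(-\lambda_m/11)=\delta/(2m^2)$, and these numbers sum to less than $\delta$.
\end{proof}

From now on we assume that $\ev$ occurs, and the argument is deterministic.
Fix $T\ge2$.
Let $M$ be the number of epochs completed by round $T$, so $1\le M\le\log_2T$, and let $\lambda=\lambda_{M+1}$.
Unless stated otherwise, the epoch indices $l,m,s$ range over $[M]$.
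Number the arms so that $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$.
We scale all quantities by the length of their epoch:
\begin{align*}
 z_i^m&=N_m\Delta_i, & e_i^m&=N_m\big(|r_i^m-\mu_i|-w_i^m\big)_+,\\
 \nu_m&=N_m(r_\star^m-\mu^\star), & V_i^m&=N_m\big(|r_i^m-\mu_i|+w_i^m\big).
\end{align*}
Thus $e_i^m$ and $V_i^m$ are the scaled distances from $\mu_i$ to the nearest and farthest points of the interval $r_i^m\pm w_i^m$.
The next lemma relates the detected corruption to the true one.

\begin{lem}\label{lem:detect}
We have $e_i^m\le B_i$ and $\sum_m\ninf{e^m}\le C$. For $l\le s$,
\begin{equation}\label{eq:d}
 e_i^l-2^{l-s}V_i^s\le d_i^{l,s}\le e_i^l+2^{l-s}e_i^s .
\end{equation}
Moreover, $b_i^s\le2B_i$ and $\min\{\Psi(b^s),D_s\}\le2\Gamma$.
\end{lem}

\begin{proof}
The event $\ev$ gives $e_i^m\le|\sum_{t\in E_m}c_i^t|$, which implies the first two claims.
By the triangle inequality, $|r_i^l-r_i^s|-w_i^l-w_i^s$ lies between
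\[
 \big(|r_i^l-\mu_i|-w_i^l\big)-\big(|r_i^s-\mu_i|+w_i^s\big)
 \quad\text{and}\quad
 \big(|r_i^l-\mu_i|-w_i^l\big)+\big(|r_i^s-\mu_i|-w_i^s\big).
\]
Multiplying by $N_l$ and taking positive parts gives \eqref{eq:d}.
It follows that $b_i^s\le2B_i$, and hence $\Psi(b^s)\le2\Psi(B)$.
Since $d^{s,s}=0$, we also have $D_s\le\sum_{l<s}\ninf{e^l}+\ninf{e^s}\le C$.
\end{proof}

Next we bound the errors $V_i^m$.
Let $\theta=1/64$ and $\nu_0=\varphi_0=0$.
The part of the error that is common to all arms is described by
\[
 \varphi_m=2N_m\varepsilon_m+\theta\big((\nu_{m-1})_++\varphi_{m-1}\big),
 \qquad
 \psi_m=\max_{m\le s\le M}2^{m-s}\varphi_s\ \ge\ \varphi_m .
\]

\begin{lem}\label{lem:errors}
For every arm $i$ and all $m\le s$,
\begin{align}
 V_i^m&\le\theta z_i^m+\sum_{l\le m}\theta^{m-l}e_i^l+\varphi_m, \label{eq:back}\\
 V_i^m&\le3\theta z_i^m+\sum_{l\le m}\theta^{m-l}d_i^{l,s}+4\cdot2^{m-s}B_i+3\psi_m. \label{eq:forward}
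\end{align}
\end{lem}

\begin{proof}
We have $V_i^m\le e_i^m+2N_mw_i^m$.
This is \eqref{eq:back} for $m=1$, even without its first term, since $w_i^1=\varepsilon_1$.
For $m\ge2$, use $w_i^m\le\varepsilon_m+g_i^{m-1}/256$ and
$N_{m-1}g_i^{m-1}\le(\nu_{m-1})_++z_i^{m-1}+V_i^{m-1}$ to get
\[
 V_i^m\le e_i^m+2N_m\varepsilon_m+\theta\big((\nu_{m-1})_++z_i^{m-1}+V_i^{m-1}\big).
\]
Now \eqref{eq:back} follows by induction, because $(1+\theta)z_i^{m-1}\le z_i^m$.

In particular $V_i^s\le\theta z_i^s+2B_i+\varphi_s$.
By the left inequality in \eqref{eq:d},
\[
 \sum_{l\le m}\theta^{m-l}\big(e_i^l-d_i^{l,s}\big)
 \le2\cdot2^{m-s}V_i^s
 \le2\theta z_i^m+4\cdot2^{m-s}B_i+2\psi_m .
\]
Substituting this in \eqref{eq:back} gives \eqref{eq:forward}.
\end{proof}

Inequality \eqref{eq:forward} says, roughly, that an error of size $\xi$ is detected within $\log_2(B_i/\xi)+O(1)$ epochs.
This is why the undetected errors have a small sum in the following decomposition.

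\begin{lem}\label{lem:split}
There are nonnegative vectors $x^m\in\mathbb R^K$ and numbers $u_m\ge0$ such that, with $\sigma_m=u_m+3\psi_m$:
\begin{enumerate}[label=(\alph*)]
\item $V_i^m\le z_i^m/2+x_i^m+\sigma_m$ and $x_i^m\le8B_i$ for all $i,m$;
\item $\tp{x^m}j\le h_m(j)/64+\sigma_m$ for all $j,m$;
\item $\sum_mu_m=O(\Gamma)$ and $\sum_mJ_m=O(\Gamma)$, where
\[
 J_m=\sum_{i:\ 0<z_i^m\le8x_i^m}\frac{z_i^m}{\#\{i':x_{i'}^m\ge z_i^m/16\}} .
\]
\end{enumerate}
\end{lem}

\begin{proof}
If $\Gamma=C$, take $x^m=0$ and $u_m=\sum_{l\le m}\theta^{m-l}\ninf{e^l}$.
Then (a) follows from \eqref{eq:back}, (b) is trivial, $J_m=0$, and $\sum_mu_m\le2C$.
For the rest of the proof assume $\Gamma=\Psi(B)$.

\emph{Unhedged epochs.}
If there are any, let $s$ be the last one.
For each unhedged $m$ take
\[
 x^m=0,\qquad u_m=\sum_{l\le m}\theta^{m-l}\ninf{d^{l,s}}+4\cdot2^{m-s}\Bmax .
\]
Then (a) follows from \eqref{eq:forward}, (b) is trivial, and $J_m=0$.
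These $u_m$ sum to at most $2D_s+8\Bmax$.
This is $O(\Gamma)$ by Lemma~\ref{lem:detect}, because $D_s<\Psi(b^s)$.

\emph{Hedged epochs.}
For every $m$ define
\[
 \bar x_i^m=\min_{m\le s\le M}\big\{2b_i^s+4\cdot2^{m-s}B_i\big\}.
\]
This is nondecreasing in $m$ and at most $8B_i$.
For each hedged $m$ take
\[
 x^m=\bar x^m,\qquad u_m=\sum_{j\in P}\big(\tp{\bar x^m}j-4\tp{b^m}j\big)_+ .
\]
Part (a) follows from \eqref{eq:forward} and $d_i^{l,s}\le b_i^s$.
For (b), let $j'$ be the largest power of two with $j'\le j$.
By Lemma~\ref{lem:norms}(i) and (ii),
\[
 \tp{x^m}j\le\tp{x^m}{j'}\le4\tp{b^m}{j'}+u_m\le8\tp{b^m}j+u_m=h_m(j)/64+u_m .
\]

To sum these $u_m$, fix $j\in P$ and write $L=8\tp Bj$, so that $\tp{\bar x^m}j\le L$.
For $0<\xi<L$, consider the epochs $m$ with $4\tp{b^m}j\le\xi<\tp{\bar x^m}j$.
If $m$ is the first and $s$ is the last of them, then
\[
 \xi<\tp{\bar x^m}j\le2\tp{b^s}j+4\cdot2^{m-s}\tp Bj\le\frac\xi2+2^{m-s}\frac L2 .
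\]
So there are at most $1+\log_2(L/\xi)$ such epochs, and
\[
 \sum_m\big(\tp{\bar x^m}j-4\tp{b^m}j\big)_+\le\int_0^L\Big(1+\log_2\frac L\xi\Big)d\xi\le20\tp Bj .
\]
By Lemma~\ref{lem:norms}(iii), the sum over $j\in P$ is at most $40\Psi(B)$.

It remains to sum $J_m$ over the hedged epochs.
Let $k_m(\xi)=\#\{i:\bar x_i^m\ge\xi\}$.
To each pair $(i,m)$ that contributes a term, attach the interval $(z_i^m/16,\,z_i^m/8]$.
For $\xi$ in this interval we have $\bar x_i^m\ge\xi$ and $1\le k_m(\xi)\le k_m(z_i^m/16)$.
So the term is at most $16\int d\xi/k_m(\xi)$, with the integral taken over the interval.

Now fix $\xi$, and list the pairs whose interval contains $\xi$ in order of their epochs.
Their arms are distinct, because $z_i^m$ doubles with $m$.
Since $\bar x^m$ is nondecreasing, the $a$th pair $(i,m)$ has $k_m(\xi)\ge a$, and the list has length at most $k_M(\xi)$.
By Lemma~\ref{lem:norms}(iv),
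\[
 \sum_mJ_m\le16\int_0^\infty\sum_{a=1}^{k_M(\xi)}\frac1a\,d\xi=16\Psi(\bar x^M)\le128\Psi(B). \qedhere
\]
\end{proof}

We can now locate the bar. Define
\[
 Z_m(j)=\frac{z_1^m+\dots+z_j^m}j,\qquad
 \tau_m=\min_{j\in[K]}\{Z_m(j)+h_m(j)\},
\]
and let $j_m$ attain the minimum.
Taking $j=1$ shows that
\begin{equation}\label{eq:tau}
 0\le\tau_m\le h_m(1)\le1024\Bmax .
\end{equation}
In the next two lemmas, and between them, $m$ is fixed and is often omitted from the notation.

\begin{lem}\label{lem:bar}
Let $k$ attain the maximum in the definition of $r_\star^m$. Then
\[
 -3\tau-3\sigma\ \le\ \nu\ \le\ 2\sigma-\tfrac12\big(Z(k)+h(k)\big)\ \le\ 2\sigma-\tfrac12\tau .
\]
\end{lem}

\begin{proof}
Let $y_i=N_m(r_i^m-\mu^\star)$ and $\ly_i=y_i-N_mw_i^m$, so that $\nu=\max_j\{\ly_{(j)}-h(j)\}$.
Both $y_i$ and $\ly_i$ are within $V_i$ of $-z_i$.
By Lemma~\ref{lem:split}(a),
\begin{equation}\label{eq:y}
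 -\tfrac32z_i-x_i-\sigma\ \le\ \ly_i\ \le\ y_i\ \le\ -\tfrac12z_i+x_i+\sigma .
\end{equation}
Average the upper bound over the $k$ arms with the largest $\ly_i$, and apply Lemma~\ref{lem:split}(b).
This gives $\ly_{(k)}\le-Z(k)/2+h(k)/64+2\sigma$.
Subtracting $h(k)$ proves the upper bounds on $\nu$.

For the lower bound let $j=j_m$.
The average of $\frac32z_i+x_i$ over $i\le j$ is at most $\frac32Z(j)+h(j)/64+\sigma$.
By Markov's inequality, at least $\lceil j/2\rceil$ of these $j$ numbers are at most twice this bound.
Hence $\ly_{(\lceil j/2\rceil)}\ge-3Z(j)-h(j)/32-3\sigma$.
Lemma~\ref{lem:norms}(ii) gives $h(\lceil j/2\rceil)\le2h(j)$, and so $\nu\ge-3Z(j)-3h(j)-3\sigma$.
\end{proof}

Call arm $i$ \emph{overrated} after epoch $m$ if $g_i^m<\Delta_i/4$.
Such an arm is suboptimal and has $\nu-y_i<z_i/4$.
By \eqref{eq:y} and Lemma~\ref{lem:bar},
\begin{equation}\label{eq:over}
 z_i<12\tau+16\sigma+4x_i\qquad\text{for every overrated arm $i$.}
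\end{equation}
Let $p_i=n_i^{m+1}/N_{m+1}$, and let $Q_m$ be the sum of $p_iz_i^m$ over the overrated arms.
Every other suboptimal arm has $w_i^{m+1}\ge\Delta_i/1024$, and therefore
\begin{equation}\label{eq:next}
 \regret_{m+1}\le2Q_m+2^{20}\lambda H .
\end{equation}

\begin{lem}\label{lem:epoch}
For every $m$,
\[
 Q_m=O\big(\sigma_m+Z_m(j_m)+F_m+J_m\big),
 \qquad\text{where}\qquad
 F_m=\sum_{i:\ z_i^m\le58h_m(i)}\frac{z_i^m}i .
\]
\end{lem}

\begin{proof}
Write $j=j_m$.
An arm that clears the bar, meaning $y_i\ge\nu$, has $g_i^m=0$ and so has the largest sampling probability.
Thus $\ninf p$ is at most the reciprocal of the number of such arms.
There are two cases.

\paragraph{Case 1: $\tau\le64(\sigma+Z(j))$.}
With $k$ as in Lemma~\ref{lem:bar}, the $k$ arms with the largest $\ly_i$ clear the bar, so $\ninf p\le1/k$.
The same lemma gives $h(k)\le4\sigma-2\nu\le6\tau+10\sigma$.
By \eqref{eq:over}, Lemma~\ref{lem:norms}(i) and Lemma~\ref{lem:split}(b),
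\[
 Q\le12\tau+16\sigma+4\tp xk\le12\tau+20\sigma+h(k)/16=O(\tau+\sigma)=O(\sigma+Z(j)).
\]

\paragraph{Case 2: $\tau>64(\sigma+Z(j))$.}
Let $q=\#\{i:z_i\le\tau/8\}$ and $X=\{i:x_i>\tau/8\}$.
Since $Z(j)<\tau/64$, Markov's inequality gives $q\ge j/2$.
Since $h(j)\le\tau$, Lemma~\ref{lem:split}(b) gives $\tp xj\le\tau/32$.
Hence $\min\{|X|,j\}\cdot\tau/8\le j\tau/32$, which forces $|X|\le j/4\le q/2$.
By \eqref{eq:y} and Lemma~\ref{lem:bar}, every arm $i\le q$ outside $X$ satisfies
\[
 y_i\ge-\frac{3\tau}{16}-\frac\tau8-\frac\tau{64}=-\frac{21\tau}{64}>\frac\tau{32}-\frac\tau2\ge\nu .
\]
So at least $q/2$ arms clear the bar, and $\ninf p\le2/q$.

Consider an overrated arm with $z_i>25\tau$.
Here $12\tau+16\sigma<z_i/2$, so \eqref{eq:over} gives $z_i<8x_i$.
The set $\{i':x_{i'}\ge z_i/16\}$ is contained in $X$, so its size is at most $q/2\le1/p_i$.
These arms therefore contribute at most $J$ to $Q$.

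Now consider the arms with $z_i\le25\tau$.
By the definition of $\tau$ we have $\tau\le Z(q)+h(q)\le\tau/8+h(q)$.
With Lemma~\ref{lem:norms}(ii), this gives
\[
 25\tau\le\tfrac{200}7h(q)\le58h(i)\qquad\text{for every arm }i\le2q .
\]
So each arm with $i\le2q$ and $z_i\le25\tau$ appears in the sum $F$.
If all arms with $z_i\le25\tau$ have $i\le2q$, they satisfy $p_i\le2/q\le4/i$ and contribute at most $4F$.
Otherwise the arms $q+1,\dots,2q$ all exist and have $\tau/8<z_i\le25\tau$, so that $F\ge\tau/16$.
The contribution is then at most $25\tau\le400F$.
\end{proof}

The terms $Z_m(j_m)$ and $F_m$ are the price of lowering the bar.
They are summable because the scaled gaps double in each epoch while the margins stay bounded.

\begin{lem}\label{lem:hedge}
We have $\sum_m\big(Z_m(j_m)+F_m\big)=O(\Gamma)$.
\end{lem}

\begin{proof}
In an unhedged epoch $h_m=0$ and $\tau_m=0$, so both terms vanish.
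Let $s$ be the last hedged epoch.
Then $\Psi(b^s)\le D_s$, so $\Psi(b^s)\le2\Gamma$ by Lemma~\ref{lem:detect}.
Along the hedged epochs, each $h_m(j)$ is nondecreasing in $m$.
If $m'<m$ are consecutive hedged epochs, then
\[
 \tau_{m'}\le Z_{m'}(j_m)+h_{m'}(j_m)\le\tfrac12Z_m(j_m)+h_m(j_m)=\tau_m-\tfrac12Z_m(j_m).
\]
In the first hedged epoch, $Z_m(j_m)\le\tau_m$.
Telescoping and using \eqref{eq:tau}, we get $\sum_mZ_m(j_m)\le2\tau_s=O(\Gamma)$.

For each arm $i$, the values $z_i^m$ that are at most $58h_s(i)$ sum to at most $116h_s(i)$.
By Lemma~\ref{lem:norms}(iii), $\sum_mF_m\le116\sum_ih_s(i)/i=O(\Psi(b^s))=O(\Gamma)$.
\end{proof}

The last term to control is $\sigma_m$.
Apart from a small multiple of the least scaled gap $z_2^m$, we charge the noise in it to a small fraction of the regret itself.

\begin{lem}\label{lem:noise}
Let $\gamma>0$ and $\sigma_m'=(\sigma_m-12\gamma z_2^m)_+$. Then
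\[
 \sum_m\sigma_m'\le2\sum_mu_m+24\gamma\sum_m\regret_m+\frac{12M\lambda H}\gamma .
\]
\end{lem}

\begin{proof}
We have $N_m\varepsilon_m\le\sum_in_i^mw_i^m\le\sum_i\sqrt{\lambda n_i^m}$.
Apply the inequality $\sqrt{\lambda n}\le\gamma\Delta n+\lambda/(4\gamma\Delta)$, with $\Delta=\Delta_i$ for $i\ge2$ and with $\Delta=\Delta_2$ for $i=1$.
This gives
\[
 2N_m\varepsilon_m\le2\gamma z_2^m+2\gamma\regret_m+\lambda H/\gamma .
\]
For $m\ge2$, Lemma~\ref{lem:bar} gives $(\nu_{m-1})_+\le2\sigma_{m-1}$, and $\varphi_{m-1}\le\sigma_{m-1}$ by definition. So
\[
 \theta\big((\nu_{m-1})_++\varphi_{m-1}\big)\le3\theta\sigma_{m-1}'+18\theta\gamma z_2^m\le3\theta\sigma_{m-1}'+2\gamma z_2^m .
\]
Set $\sigma_0'=0$ and $a_m=2\gamma\regret_m+\lambda H/\gamma+3\theta\sigma_{m-1}'$.
We have shown that $\varphi_m\le4\gamma z_2^m+a_m$ for all $m$.
Since $2^{m-s}z_2^s=z_2^m$, it follows that $\psi_m\le4\gamma z_2^m+\sum_{s\ge m}2^{m-s}a_s$, and hence $\sigma_m'\le u_m+3\sum_{s\ge m}2^{m-s}a_s$.
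Summing over $m$,
\[
 \sum_m\sigma_m'\le\sum_mu_m+6\sum_ma_m
 \le\sum_mu_m+12\gamma\sum_m\regret_m+\frac{6M\lambda H}\gamma+18\theta\sum_m\sigma_m' .
\]
As $18\theta<1/2$, rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The event $\ev$ does not depend on $T$, so by Lemma~\ref{lem:event} it suffices to prove the bound on $\ev$ for our fixed $T$.
Let $0<\gamma\le1/384$, and put $\Sigma=\sum_m\sigma_m'$.
The constants hidden below do not depend on $\gamma$.

Suppose $Q_m>0$, so that some arm $i$ is overrated after epoch $m$.
By \eqref{eq:over},
\[
 z_2^m\le z_i^m<12\tau_m+16\sigma_m'+192\gamma z_2^m+4x_i^m .
\]
Since $192\gamma\le1/2$, \eqref{eq:tau} and Lemma~\ref{lem:split}(a) give $z_2^m=O(\Gamma+\Sigma)$.
The numbers $z_2^m$ double with $m$, so their sum over the epochs with $Q_m>0$ is also $O(\Gamma+\Sigma)$.
The same then holds for the sum of $\sigma_m\le\sigma_m'+12\gamma z_2^m$ over these epochs.
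Lemmas~\ref{lem:epoch}, \ref{lem:split}(c) and~\ref{lem:hedge} now give $\sum_mQ_m=O(\Gamma+\Sigma)$.

Combine this with \eqref{eq:next}, Lemma~\ref{lem:noise} and $\sum_mu_m=O(\Gamma)$.
Since $\regret_1\le2$ and $H\ge1$, there is a universal constant $c_0$ such that
\[
 \sum_{m=1}^{M+1}\regret_m\le c_0\Bigg(\Gamma+\frac{M\lambda H}\gamma+\gamma\sum_{m=1}^{M}\regret_m\Bigg).
\]
Choosing $\gamma=\min\{1/384,\,1/(2c_0)\}$ yields $\sum_{m=1}^{M+1}\regret_m=O(\Gamma+M\lambda H)$.
The first $M+1$ epochs cover the first $T$ rounds, so the second inequality in $\ev$ gives
\[
 \regret(T)\le2\sum_{m=1}^{M+1}\regret_m+(M+1)\lambda=O(\Gamma+M\lambda H).
\]
Finally, $M\le\log_2T$ and $\lambda=O(\log(\frac K\delta\log T))$.
\end{proof}

\section{Bounds for Special Cases}

We list three situations in which Theorem~\ref{thm:main} improves on an additive $O(C)$.
The algorithm is the same in all three and is not told which one holds.

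\subsection{A budget for each arm}

Suppose that at most $s$ arms are attacked, each with $\sum_t|c_i^t|\le\beta$.
The level $C$ can be as large as $s\beta$.
On the other hand $\Psi(B)\le\beta(1+\ln s)$, so the corruption costs $O(\beta\log(1+s))$.

\subsection{Unequal budgets}

Let $1<p<\infty$ and $p'=p/(p-1)$.
Since $\sum_{j\ge1}j^{-p'}\le p$, H\"older's inequality gives $\Psi(B)\le p\lVert B\rVert_p$.
So the corruption costs $O(p\lVert B\rVert_p)$ for all $p$ at once, with no dependence on $K$.
As another example, if the $j$th most corrupted arm has budget $\beta/\sqrt j$, then $\Psi(B)=O(\beta)$, while $C$ can be of order $\beta\sqrt K$.

\subsection{Corruptions that cancel}

Suppose that an intermediary may withhold rewards or pay them in advance, adaptively, provided that the balance $\sum_{t'\le t}c_i^{t'}$ of every arm stays in $[-\beta,\beta]$.
Rounding rewards to $\{0,1\}$ and carrying the remainder forward is an example with $\beta=1$.
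Here $\Bmax\le2\beta$, so the corruption costs $O(\beta\log K)$ at every horizon.
A bound in terms of $C$ can be vacuous: rounding a constant reward of $1/2$ already gives $C=T/2$.

\section{Discussion}

We finish with the two lower bounds and some questions that remain.

\subsection{A matching lower bound}

The following theorem refines the $\Omega(C)$ lower bound of \citet{GKT19}.
It is proved in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
Fix integers $\beta_1\ge\dots\ge\beta_K\ge0$, $\bar C\ge0$ and $T\ge K\beta_1$, and an algorithm that may depend on them.
There are deterministic rewards with $H\le K(1+\log_2K)$, and a fixed sequence of nonnegative corruptions with $C\le\bar C$ and $B_{(j)}\le\beta_j$ for all $j$, such that with probability at least $1/3$,
\[
 \regret(T)\ge\frac1{16}\min\Bigg\{\bar C,\ \sum_{j=1}^K\frac{\beta_j}j\Bigg\}.
\]
\end{thm}

At $T=K\beta_1$ and constant $\delta$, the stochastic term of Theorem~\ref{thm:main} on these instances is $K\cdot\mathrm{polylog}(K\beta_1)$.
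It becomes negligible as the budgets are scaled up, so the lower bound is indeed a bound on the corruption term.

\subsection{Regret on the corrupted rewards}

One may also want the guarantee of adversarial algorithms such as \textsc{Exp3} \citep{ACFS02}, which compete with the best arm on the corrupted rewards.
Tsallis-INF shows that this guarantee is compatible with a corruption cost of $O(C)$.
It is not compatible with a cost of $O(\Bmax\log K)$, as we prove in Appendix~\ref{app:noregret}.

\begin{thm}\label{thm:noregret}
Let $\beta\ge1$ be an integer and let $T=4^{K-1}\beta$.
Suppose that, on every fixed sequence $\wt R^1,\dots,\wt R^T\in[0,1]^K$, an algorithm satisfies
\[
 \max_{i\in[K]}\ \Ex\sum_{t=1}^T\big(\wt R_i^t-\wt R_{i_t}^t\big)\le16^{-K}T .
\]
Then there are deterministic rewards with $H\le4^K$, and a fixed sequence of nonnegative corruptions with $\Bmax\le\beta$, on which $\Ex[\regret(T)]\ge(K-1)\beta/8$.
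\end{thm}

For fixed $K$ and large $\beta$, every algorithm with adversarial regret $o(T)$ meets the hypothesis, while BARBER with $\delta=1/T$ has expected regret $O(\beta\log K)$ on the same instance.
This comparison needs a long horizon.
For algorithms with adversarial regret $\sqrt{KT}$, up to logarithmic factors, it applies once $T\ge2^{cK}$ for a suitable constant $c$.

\subsection{Open questions}

Our stochastic term is that of \citet{GKT19}, and it gives $H\log^2T$ in expectation.
We do not know whether expected regret $O(\Ex[\Gamma]+H\log T)$ is achievable.
By Theorem~\ref{thm:noregret}, an algorithm that achieves it cannot have sublinear adversarial regret for all $K$.
It would also be interesting to find what replaces $\Psi$ in linear bandits, where the answer should depend on the geometry of the action set.

\appendix

\section{Concentration Inequalities}
\label{app:conc}

Lemma~\ref{lem:event} uses the following two classical results.

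\begin{thm}[\citealp{H63}]
If $A$ is the average of $N$ independent random variables with values in $[0,1]$, then $\Pr[|A-\Ex A|\ge a]\le2\exp(-2Na^2)$ for all $a>0$.
\end{thm}

\begin{thm}[\citealp{F75}]
Let $X_1,\dots,X_N$ be martingale differences for a filtration $(\mathcal F_t)$.
If $|X_t|\le1$ and $\sum_t\Ex[X_t^2\mid\mathcal F_{t-1}]\le v$ almost surely, then for all $a>0$,
\[
 \Pr\Big[\Big|\sum_tX_t\Big|\ge a\Big]\le2\exp\Big(-\frac{a^2}{2v+2a/3}\Big).
\]
\end{thm}

\section{Tightness of the Corruption Term}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\lfloor\log_2K\rfloor$ and $S=\sum_{l=0}^{L-1}\beta_{2^{l+1}-1}$.
Grouping the indices into dyadic blocks gives
\[
 \sum_{j=1}^K\frac{\beta_j}j\le\beta_1+\sum_{l=1}^L\beta_{2^l}\le2S .
\]
Choose integers $a_0\ge\dots\ge a_{L-1}\ge0$ with $a_l\le\beta_{2^{l+1}-1}$ and $\sum_la_l=\min\{\bar C,S\}$, by making each in turn as large as possible.
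Put $t_l=2^{L-l}a_l$ for $l<L$, and $t_L=0$.
Then $t_l\ge2t_{l+1}$ and $t_0\le T$.

Order the arms uniformly at random, and let $A_l$ be the set of the first $2^l$ arms.
The arm in $A_0$ has reward $1$.
For $0\le l<L$, the $2^l$ arms of $A_{l+1}\setminus A_l$ have reward $1-2^{l-L}$, and the adversary raises it to $1$ on rounds $1,\dots,t_l$.
The arms outside $A_L$ have reward $0$.
Thus $H=L2^L+K-2^L\le K(1+L)$.

Each arm of $A_{l+1}\setminus A_l$ has net corruption $a_l$.
So $B_{(j)}=a_l\le\beta_j$ for $2^l\le j<2^{l+1}$, and $B_{(j)}=0$ for $j\ge2^L$.
Call the rounds $t_{l+1}<t\le t_l$ \emph{phase} $l$.
In this phase $\ninf{c^t}=2^{l-L}$.
Hence $C=\sum_l(t_l-t_{l+1})2^{l-L}$ does not depend on the ordering, and
\[
 \tfrac12\min\{\bar C,S\}\le C\le\min\{\bar C,S\}.
\]

The corrupted rewards up to round $t_l$ are determined by $A_{l+1},\dots,A_L$.
Given these sets, $A_l$ is a uniformly random half of $A_{l+1}$.
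So on each round of phase $l$ we have $i_t\notin A_l$ with probability at least $1/2$, and in that case $\Delta_{i_t}\ge2^{l-L}$.
Let
\[
 Y=\sum_{l=0}^{L-1}\ \sum_{t_{l+1}<t\le t_l}2^{l-L}\,\mathbf 1\{i_t\notin A_l\}.
\]
Then $Y\le\regret(T)$, $Y\le C$ and $\Ex[Y]\ge C/2$.
The last two facts imply $\Pr[Y\ge C/4]\ge1/3$.
By averaging, the same holds for some fixed ordering of the arms.
Since $C/4\ge\frac18\min\{\bar C,S\}\ge\frac1{16}\min\{\bar C,\sum_j\beta_j/j\}$, the theorem follows.
\end{proof}

\section{From Adversarial Regret to a Factor of $K$}
\label{app:noregret}

\begin{proof}[Proof of Theorem~\ref{thm:noregret}]
Arm $K$ has reward $1/2$ and is never corrupted.
Arm $j<K$ has reward $1/2-\Delta_j$ with $\Delta_j=4^{-j}/2$, so $H\le4^K$.
Let $\eta=\Delta_{K-1}$, $t_0=0$, and $t_j=4^j\beta$ for $1\le j<K$.
The adversary reports the reward of arm $j$ as $1/2$ on rounds $t\le t_{j-1}$, as $1/2+\eta$ on rounds $t_{j-1}<t\le t_j$, and truthfully afterwards.
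These corruptions are nonnegative, and they total at most $(\Delta_j+\eta)t_j\le\beta$.

Fix $j<K$, and let $n_j$ be the expected number of pulls of arm $j$ on rounds $t_{j-1}<t\le t_j$.
In the first $t_j$ rounds, the corrupted rewards of arm $j$ sum to $t_j/2+\eta(t_j-t_{j-1})$.
No corrupted reward exceeds $1/2+\eta$, and on rounds $t_{j-1}<t\le t_j$ only that of arm $j$ exceeds $1/2$.
So in the first $t_j$ rounds the algorithm collects at most $t_j/2+\eta(t_{j-1}+n_j)$ in expectation.

Apply the hypothesis to the sequence that agrees with the corrupted one up to round $t_j$ and is zero afterwards.
The algorithm behaves identically on the two sequences up to round $t_j$, and $t_{j-1}\le t_j/4$. Therefore
\[
 \eta\,(t_j/2-n_j)\le\eta\,(t_j-2t_{j-1}-n_j)\le16^{-K}T\le\eta\beta\le\eta t_j/4 .
\]
Hence $n_j\ge t_j/4$ for every $j<K$, and $\Ex[\regret(T)]\ge\sum_{j<K}\Delta_jt_j/4=(K-1)\beta/8$.
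\end{proof}

\end{document}
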